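# RAY meets No Self-Censoring: A Sharp Threshold for Gaussian Data with Blockwise Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Testa, Lei and Roeder introduced the RAY estimating function to approximate the efficient influence function when blocks of data are missing completely at random. We study RAY with exact predictors when each of $M$ modalities is observed independently with probability $p$. In this design, for any positive density, RAY is exactly the efficient influence function of the larger *no self-censoring* model. Its variance is therefore a lower bound for all estimators that are regular in that model. For Gaussian data whose covariance has condition number at most $\kappa$, we compute the exact worst case of this bound over all linear targets and all $M$. It is finite if and only if
$$p>p_c=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$
The same threshold constrains arbitrary estimators. In a Gaussian no self-censoring model with known covariance and bounded pattern means, the minimax squared error for a linear target, in the worst case over dimension and covariance, is of order $N^{-1}$ above $p_c$, $N^{-1/2}$ at $p_c$, and $1$ below it. Above the threshold RAY attains the rate, although complete cases have probability $p^M$. For coordinate means of totally positive Gaussian data, no condition number is needed and the threshold for the efficiency bound is $1/2$.

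**Keywords:** Minimax lower bound; Missing not at random; Non-monotone missingness; Phase transition; Semiparametric theory.

## 1 Introduction

Under non-monotone missingness, the efficient influence function involves repeated compositions of conditional expectations. Xu et al. (2025) discard these compositions through their Restricted ANOVA hierarchY (RAY) approximation. What remains needs one predictor per pattern, which a pre-trained model can supply. In a three-variable Gaussian experiment, they find that the discarded terms are small under positive correlation and large under strong negative correlation.

We ask how far this construction can be taken when there are many modalities and complete cases are rare. For Gaussian data there is a sharp boundary. Beyond it RAY can fail, and so does every estimator that shares a robustness property of RAY identified below.

**Target parameter.** The full data are $X=(X_1,\dots,X_M)\sim\mathscr P$, with $X_j\in\mathbb R^{d_j}$. The scalar target $\theta(\mathscr P)$ has a centered, square-integrable influence function $\psi$ in the nonparametric full-data model. We call the target *linear* if $\theta=a^T\mathbb E X$ with $a\ne0$, so that $\psi=a^T(X-\mathbb EX)$. For a least-squares coefficient, $\psi$ is a quadratic polynomial.

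**Blockwise missing patterns.** We observe $N$ independent copies of $(R,X_R)$, where $R\subseteq[M]$ is the set of recorded modalities and $R_j=\mathbb I(j\in R)$.

**Assumption 1.1** (Reference law). The indicators $R_1,\dots,R_M$ are independent Bernoulli$(p)$ variables with $0<p<1$, and are independent of $X$. The law $\mathscr P$ has a strictly positive density with respect to a product measure.

Under this law the data are missing completely at random (MCAR). Write $A_r=\mathbb E[\,\cdot\mid X_r]$. The RAY function, equations (9)–(10) of Xu et al. (2025), becomes
$$\phi=\sum_{r\subseteq[M]}\omega_rA_r\psi,\qquad \omega_r=\prod_{j\in r}\frac{R_j}{p}\prod_{j\notin r}\Big(1-\frac{R_j}{p}\Big).\tag{1}$$
Our main object is its variance $V(\psi)=\mathbb E[\phi^2]$.

The *no self-censoring* (NSC) model consists of the laws of $(R,X)$ with a positive density such that
$$R_j\perp\!\!\!\perp X_j\mid R_{-j},X_{-j}\qquad\text{for every }j.\tag{2}$$
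It contains the reference law, and it allows missingness to depend on unobserved values.

### 1.1 Related work

**Blockwise missingness under MCAR.** The efficiency theory goes back to Robins et al. (1994). Berrett (2024) attains the MCAR bound in fixed dimension under smoothness conditions, and gives a closed form for independent variables. Zhao and Candès (2025) extend prediction-powered inference (Angelopoulos et al., 2023) to blockwise patterns. The revised RAY paper (Xu et al., 2026) gives conditions for exact MCAR efficiency and otherwise bounds the gap in terms of dependence and the pattern set. Our Gaussian bounds are uniform in $M$ and hold on a range that cannot be enlarged.

**No self-censoring.** Shpitser (2016) and Sadinle and Reiter (2017) introduced (2) and established identification. Malinsky et al. (2022) developed its semiparametric theory, including uniqueness of the influence function, with the complete-case probability bounded below. Our Theorem 3.1 evaluates that influence function at the reference law by a direct argument. Its new content is that the answer is RAY. The model of Section 3.3 is of the conditional Gaussian type used in their simulations.

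**Lower bounds with missing data.** Ma et al. (2024) and Verchand et al. (2026) study contamination of MCAR by arbitrary mechanisms. The preprint arXiv:2612.36050 proves an exponential sample lower bound for Gaussian means under such contamination with partial masking. Our alternatives must satisfy the identifying restrictions (2), and whether they can hide a shift depends on the covariance. A transition at erasure probability $1/2$ is known in lossy population recovery (Polyanskiy et al., 2017), where weights like those in (1) arise. We know of no earlier result giving the threshold $p_c$.

### 1.2 Contributions

First, we show that under Assumption 1.1, $V(\psi)$ is the NSC efficiency bound (Theorem 3.1). Any other estimating function that is valid under MCAR, including one with smaller variance, has first-order bias in some NSC direction.

Second, for Gaussian data we find the exact worst case of $V$ over linear targets (Theorem 3.2). Above $p_c$, every polynomial influence function of fixed degree has a bound free of $M$ (Theorem 3.4).

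Third, we prove a finite-sample minimax trichotomy over all estimators in a Gaussian NSC model (Theorem 3.5). Finally, we give a sharp many-modality form of the contrast between positive and negative correlation seen by Xu et al. (Theorem 4.1).

### 1.3 Organization and notation

Section 2 treats two modalities, Section 3 states the main results, and Section 4 concerns the sign of dependence. Section 5 discusses limitations. Proofs are in Appendix A.

Put $q=1-p$ and $\nu=q/p$. Let $z_j=1-R_j/p$ and $z_S=\prod_{j\in S}z_j$. Thus $z_j=1$ when modality $j$ is missing and $z_j=-\nu$ when it is observed. The $z_S$ form an orthogonal basis for functions of $R$, with $\mathbb Ez_S^2=\nu^{|S|}$. For a vector $v$, $|v|$ is the Euclidean norm and $v[S]$ is the subvector for the modalities in $S$. Variance is denoted by $\mathbb V$.

## 2 Warm-up example: a mean with two modalities

Let $X_1,X_2$ be jointly Gaussian and standardized, with correlation $\rho$, and let $\psi=X_1$. Then
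$$\phi=X_1-z_1(X_1-\rho X_2)-z_1z_2\,\rho X_2,\qquad V=1+\nu(1-\rho^2)+\nu^2\rho^2 .$$

Now let each indicator depend on the other, possibly missing, variable. Take the indicators independent given $X$, with $\mathbb E[z_1\mid X]=tg_1(X_2)$ and $\mathbb E[z_2\mid X]=tg_2(X_1)$ for bounded $g_1,g_2$. The available-case function $R_1X_1/p$ acquires bias $-t\rho\,\mathbb E[g_1X_2]$. The bias of $\phi$ is only $-t^2\rho\,\mathbb E[g_1g_2X_2]$.

This protection comes from a chain of corrections. The variable $X_2$ stands in for $X_1$, and the possible absence of $X_2$ is then corrected in turn. With more modalities the chain continues. Each step multiplies the variance by the missingness odds $\nu$ and by a squared regression coefficient. The threshold occurs where this product can reach one.

## 3 Inference with many modalities

### 3.1 RAY as an efficient influence function

Expanding (1) in the basis $z_S$ gives
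$$\phi=\sum_{S\subseteq[M]}z_SD_S,\qquad D_S=\sum_{T\subseteq S}(-1)^{|S|-|T|}A_{T^c}\psi,\qquad V(\psi)=\sum_S\nu^{|S|}\,\mathbb ED_S^2.\tag{3}$$
Here $D_\emptyset=\psi$. The tower property gives $A_{S^c}D_S=0$ for $S\neq\emptyset$.

**Theorem 3.1.** *At a law satisfying Assumption 1.1, $\phi$ is the unique, and hence efficient, observed-data influence function of $\theta$ in the NSC model. If $\chi\ne\phi$ is a square-integrable observed-data function with $\mathbb E[\chi\mid X]=\psi$, then $\mathbb E[(\chi-\psi)g]\neq0$ for the bounded score $g$ of some NSC submodel.*

By the convolution theorem (van der Vaart, 2000, Theorem 25.20), no estimator that is regular in the NSC model has asymptotic variance below $V(\psi)$. The second statement covers the tuned and adaptive estimating functions of Xu et al. whenever they differ from (1).

### 3.2 The exact Gaussian threshold

Fix $\kappa>1$. Let $\mathscr S_\kappa$ contain all covariance matrices with $I\preceq\Sigma\preceq\kappa I$, for all $M$ and all block sizes. Define
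$$\tau=\frac{\kappa-1}{\kappa+1},\qquad p_c=\tau^2,\qquad \beta=\frac{(\kappa-1)^2}{4\kappa},\qquad\gamma=\nu\beta .$$
Then $1-\gamma$ has the same sign as $p-p_c$.

**Theorem 3.2.** *Let Assumption 1.1 hold, with $X$ Gaussian of covariance $\Sigma\in\mathscr S_\kappa$.*

*(a) If $p>p_c$, the supremum of $V(\psi)/\mathbb V(\psi)$ over $\Sigma\in\mathscr S_\kappa$ and linear targets equals $1+K$, where*
$$K=\begin{cases}\kappa q/p,& q\le1/\kappa,\\[4pt] \dfrac{\kappa\sqrt q}{2\sqrt\kappa-(\kappa+1)\sqrt q},& q>1/\kappa.\end{cases}$$

*(b) If $p=p_c$, this supremum is infinite.*

*(c) If $p<p_c$, there is $c=c(p,\kappa)>0$ such that, for every large $M$, some $\Sigma\in\mathscr S_\kappa$ with $M$ scalar modalities has $V(\psi)\ge e^{cM}\mathbb V(\psi)$ for every linear target.*

For example, the critical condition number is $3+2\sqrt2$ when half of the blocks are missing, and about $38$ when a tenth are missing.

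Above the threshold we can also bound the distance from RAY to the MCAR efficiency bound. That bound is $V_{\rm MCAR}(\psi)=\mathbb E[\psi\,\mathscr M^{-1}\psi]$, where $\mathscr M=\sum_r\mathbb P(R=r)A_r$.

**Corollary 3.3.** *In the setting of Theorem 3.2(a), every linear target satisfies*
$$V(\psi)-V_{\rm MCAR}(\psi)\le\frac{4\kappa\gamma}{p(1-\gamma)}\,\mathbb V(\psi).$$

For fixed $p$, the relative gap is therefore $O((\kappa-1)^2)$ as $\kappa\to1$, uniformly in $M$. The next result covers nonlinear targets, including regression coefficients.

**Theorem 3.4.** *Let Assumption 1.1 hold, with $X$ Gaussian of covariance $\Sigma\in\mathscr S_\kappa$, and let $p>p_c$. If $\psi$ is a polynomial of degree at most $k$, then*
$$V(\psi)\le\Lambda^{2k}\,\mathbb V(\psi),\qquad \Lambda=\frac{1-\tau\sqrt p}{\sqrt p-\tau}.$$

As $\kappa\to1$ the factor tends to $p^{-k}$, which is the exact value for a product of $k$ independent centered modalities.

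### 3.3 A minimax trichotomy

An efficiency bound describes the limit $N\to\infty$ with $M$ fixed. A large bound might be caused by patterns too rare to matter at any realistic sample size. We now show that the threshold persists at every sample size and for all estimators.

Let the $R_j$ remain independent Bernoulli$(p)$, and let
$$X\mid R=r\ \sim\ \mathcal N(\mu(r),\Sigma).\tag{4}$$
The conditional log odds of $R_j$ are affine in $x$, with slope $\Sigma^{-1}\{\mu(r\cup j)-\mu(r\setminus j)\}$. Hence (2) holds exactly when
$$(\Sigma^{-1}\mu(r))[j]\ \text{ does not depend on }r_j,\quad\text{for every }j.\tag{5}$$
We call such a function $\mu$ *admissible*. Constant $\mu$ corresponds to MCAR.

The estimator knows $p$ and $\Sigma$, and so knows the slopes of all within-pattern regressions. For $\theta=a^T\mathbb EX$, define
$$\mathfrak R_N(p,\kappa)=\sup_{\Sigma\in\mathscr S_\kappa,\ |a|=1}\ \inf_{\hat\theta}\ \sup_{\mu}\ \mathbb E(\hat\theta-\theta)^2,$$
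where the last supremum is over admissible $\mu$ with $\max_r|\mu(r)|\le1$.

**Theorem 3.5.** *For all $N\ge1$, up to positive constants depending only on $p$ and $\kappa$,*
$$\mathfrak R_N(p,\kappa)\asymp\begin{cases}N^{-1},&p>p_c,\\ N^{-1/2},&p=p_c,\\ 1,&p<p_c.\end{cases}$$
*The first rate is attained by RAY with the predictors of $\mathcal N(0,\Sigma)$. The second is attained by a damped version of RAY.*

Above the threshold, the error bound thus holds even when the sample almost certainly contains no complete case. Below it, if $\mu$ is bounded in mean square, the required sample size is exponential in $M$.

**Proposition 3.6.** *Let $p<p_c$. There are $c,c'>0$ such that, for every large $M$, some $\Sigma\in\mathscr S_\kappa$ with $M$ scalar modalities has the following property. For every unit vector $a$ there is an admissible $\mu$ with $\mathbb E|\mu(R)|^2\le1$ and $\mathbb EX=c'a$ whose observed-data law has Kullback–Leibler divergence at most $e^{-cM}$ from that of $\mu\equiv0$.*

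## 4 Positive and negative dependence

A Gaussian law is multivariate totally positive of order two (MTP$_2$) exactly when $\Sigma^{-1}$ has nonpositive off-diagonal entries (Karlin and Rinott, 1983). This includes the exchangeable Gaussian family of Xu et al. (2025, Remark 3.3) when its correlation is nonnegative.

**Theorem 4.1.** *Let Assumption 1.1 hold, with $X$ Gaussian.*

*(a) If $X$ is MTP$_2$, $p\ge1/2$, and the target is linear with $a\ge0$ entrywise, then $V(\psi)\le\mathbb V(\psi)/p$.*

*Next let $X$ have $M\ge2$ standardized scalar modalities with common correlation $\rho$, and let $\psi=X_1$.*

*(b) If $0<\rho<1$, then $V(\psi)\ge\rho\,(3M)^{-2(1-\rho)/\rho}(q/p)^{M-1}$. For fixed $\rho$ and $p<1/2$, this grows exponentially.*

*(c) If $\rho=-1/M$, then $V(\psi)\ge qM^{-4}p^{-M}$ for every $p$.*

For a coordinate mean, part (a) says that RAY is no more variable than the available-case mean, whatever the dimension or condition number. Part (b) shows that $1/2$ cannot be lowered. In part (c), no NSC-regular estimator improves on the complete-case variance $p^{-M}$ by more than a polynomial factor.

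## 5 Discussion

For Gaussian data with independently missing blocks, RAY is stable throughout the range in which dimension-free root-$N$ estimation under no self-censoring is possible. Its failure outside that range reflects a lack of information.

The lower bounds concern RAY and estimators required to work under no self-censoring. They do not restrict an analyst who relies on MCAR, since the available-case mean of a coordinate then has asymptotic variance $\mathbb V(\psi)/p$. The upper bounds use exact predictors or a known covariance. The estimators have up to $2^M$ terms, and we make no claim about running time.

Gaussianity cannot be replaced by a condition on the covariance alone. For $M\ge3$ and $0<\epsilon<1$, the law $2^{-M}(1+\epsilon\prod_jx_j)$ on $\{\pm1\}^M$ has identity covariance. With $\psi=X_1$, equation (3) gives $D_S=\pm\epsilon\prod_{j>1}X_j$ whenever $1\in S$ and $|S|\ge2$. Hence $V\ge\epsilon^2\nu(p^{1-M}-1)$. Sharp thresholds for dependent missingness indicators and for unknown covariance remain open.

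## Appendix A: Technical details

### A.1 Proof of Theorem 3.1

**Scores.** Let $f_t$ be an NSC submodel through the reference law that is differentiable in quadratic mean. Its score $g=\sum_Sz_Sg_S(X)$ is the limit in probability of $t^{-1}\log(f_t/f_0)$.

By (2), the ratio $f_t(r\cup j,x)/f_t(r\setminus j,x)$ does not involve $x_j$. Neither, therefore, does
$$g(r\cup j,x)-g(r\setminus j,x)=-p^{-1}\sum_{S\ni j}z_{S\setminus j}(r)\,g_S(x).$$
The functions $z_{S\setminus j}$ are linearly independent, so $g_S$ does not involve $x_j$ for any $j\in S$. Since $\mathscr P$ is equivalent to a product measure, $g_S$ is almost surely a function of $X_{S^c}$. Conversely, every bounded centered $g$ of this form is the score of the NSC submodel $f_t\propto e^{tg}f_0$.

**RAY is an influence function.** The weight $\omega_r$ vanishes unless $r\subseteq R$, so $\phi$ is a function of the observed data. It is centered, and for every score,
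$$\mathbb E[(\phi-\psi)g]=\sum_{S\ne\emptyset}\nu^{|S|}\,\mathbb E[g_SA_{S^c}D_S]=0.$$
Thus $\mathbb E[\phi g]$ equals the pathwise derivative $\mathbb E[\psi g]$.

**Uniqueness.** Let $u=\sum_Sz_Su_S(X)$ be a centered, square-integrable observed-data function orthogonal to all the bounded scores. Then $u_\emptyset=0$ and $A_{S^c}u_S=0$ for all $S$.

Set $R_j=0$ for $j\in S$ and average $u$ over the other indicators. The result is $\sum_{T\subseteq S}u_T$, and it is a function of $X_{S^c}$. If $u_T=0$ for all proper subsets $T$ of $S$, it follows that $u_S=A_{S^c}u_S=0$. By induction $u=0$. Hence the observed-data scores are dense and the influence function is unique. Taking $u=\chi-\phi$ gives the last claim. ∎

### A.2 Gaussian regressions

When computing $V$ we take $X$ centered. Write $\Omega=\Sigma^{-1}$. For $S\ne\emptyset$, put
$$C_S=(\Omega_{SS})^{-1},\qquad B_S=-C_S\Omega_{SS^c},$$
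so that $X_S\mid X_{S^c}\sim\mathcal N(B_SX_{S^c},C_S)$. The map $B_{[M]}$ is zero. Vectors indexed by $S$ or $S^c$ are padded with zeros when needed.

**Lemma A.1.** *Let $\Sigma$ be positive definite and $\psi=a^TX$. Define $w_\emptyset=a$ and, for $S\neq\emptyset$, vectors $v_S$ supported on $S$ and $w_S$ supported on $S^c$ by*
$$v_S[j]=w_{S\setminus j}[j]\quad(j\in S),\qquad w_S=B_S^Tv_S.\tag{6}$$
*Then $D_S=(w_S-v_S)^TX$ and $\mathbb ED_S^2=v_S^TC_Sv_S$ for $S\ne\emptyset$. Moreover,*
$$W_k:=\sum_{|S|=k}|w_S|^2=\sum_{|S|=k+1}|v_S|^2,\qquad W_0=|a|^2.\tag{7}$$

*Proof.* Each $D_S$ is linear in $X$. Call its coefficients $-v_S$ on $S$ and $w_S$ on $S^c$. The identity $A_{S^c}D_S=0$ gives $w_S=B_S^Tv_S$. Hence $D_S=-v_S^T(X_S-B_SX_{S^c})$, which has the stated variance.

For $j\in S$, the sum $D_S+D_{S\setminus j}$ contains only terms $A_{T^c}\psi$ with $j\in T$, so it does not involve $X_j$. This proves the first part of (6). Summing its squared norm over pairs $(S,j)$ gives (7). ∎

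The next lemma is a matrix inequality of Kantorovich type (compare Marshall and Olkin, 1990). Let $h(s)=(s-1)(\kappa-s)/\kappa$. Its maximum is $\beta$, attained at $s=(\kappa+1)/2$.

**Lemma A.2.** *If $\Sigma\in\mathscr S_\kappa$, then $I\preceq C_S\preceq\kappa I$ and $B_SB_S^T\preceq h(C_S)$. The last inequality is an equality if the eigenvalues of $\Sigma$ lie in $\{1,\kappa\}$.*

*Proof.* The first claim follows from $\kappa^{-1}I\preceq\Omega\preceq I$. These bounds also give
$$\Omega^2\preceq(1+\kappa^{-1})\Omega-\kappa^{-1}I,$$
with equality in the two-eigenvalue case. Take the $SS$ block and multiply on both sides by $C_S$. This yields $I+B_SB_S^T\preceq(1+\kappa^{-1})C_S-\kappa^{-1}C_S^2=I+h(C_S)$. ∎

In particular, (6) and (7) imply
$$W_k\le\beta^k|a|^2.\tag{8}$$

The extremal covariances come from the standard restricted-isometry argument (Baraniuk et al., 2008).

**Lemma A.3.** *Let $J=[s-\epsilon,s+\epsilon]\subset(1,\kappa)$ with $\epsilon>0$, and let $h_-=\min_Jh$. There is $\delta\in(0,1/2)$ such that, for every large $M$, some $M\times M$ covariance with spectrum $\{1,\kappa\}$ satisfies*
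$$C_S\succeq(s-\epsilon)I,\qquad B_SB_S^T\succeq h_-I\qquad\text{for }1\le|S|\le\delta M.$$

*Proof.* Choose $t\in(0,1)$ with $1-(1-\kappa^{-1})t=1/s$. Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor tM\rfloor$, and set $\Sigma=I+(\kappa-1)\Pi$. Then $\Omega=I-(1-\kappa^{-1})\Pi$. For small $\eta>0$, the bound $\|\Pi_{SS}-tI\|\le2\eta$ places the spectrum of $C_S$ in $J$.

For each fixed unit vector $u$ and large $M$,
$$\mathbb P(|u^T\Pi u-t|>\eta)\le2e^{-c_0M}$$
with $c_0=c_0(t,\eta)>0$ (Dasgupta and Gupta, 2003, Lemma 2.2).

Put $L=\lfloor\delta M\rfloor$. The unit sphere of $\mathbb R^L$ has a $1/4$-net of at most $9^L$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. The required bound therefore fails for some $S$ of size $L$ with probability at most $2\binom ML9^Le^{-c_0M}$. This is below one for small $\delta$ and large $M$. Smaller sets follow by restriction, and the equality case of Lemma A.2 finishes the proof. ∎

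### A.3 Proofs of Theorem 3.2 and Corollary 3.3

**The constant.** Suppose $\gamma<1$. Since
$$\frac{1-\nu h(s)}{\nu s}=\frac1{qs}+\frac s\kappa-1-\frac1\kappa$$
is minimized over $[1,\kappa]$ at $s=\min(\kappa,\sqrt{\kappa/q})$, the constant in the theorem is
$$K=\max_{1\le s\le\kappa}\frac{\nu s}{1-\nu h(s)}.\tag{9}$$

**Upper bound.** By (9) and Lemma A.2,
$$\nu C_S\preceq K\{I-\nu h(C_S)\}\preceq K(I-\nu B_SB_S^T).$$
Hence $\nu\,\mathbb ED_S^2\le K(|v_S|^2-\nu|w_S|^2)$. Using (3) and (7),
$$V(\psi)-\mathbb V(\psi)\le K\sum_{k=1}^M(\nu^{k-1}W_{k-1}-\nu^kW_k)\le K|a|^2\le K\,\mathbb V(\psi).$$

**Lower bounds.** Now let $p$ be arbitrary. For the covariance of Lemma A.3 we have $W_k\ge h_-W_{k-1}$ for $1\le k\le L=\lfloor\delta M\rfloor$. Therefore, for every $a$,
$$V(\psi)\ge\mathbb V(\psi)+|a|^2\,\nu(s-\epsilon)\sum_{k=0}^{L-1}(\nu h_-)^k.\tag{10}$$

For (a), choose $a$ with $\Sigma a=a$, so that $|a|^2=\mathbb V(\psi)$. Let $M\to\infty$, then $\epsilon\to0$, and take the supremum over $s\in(1,\kappa)$. By (9) this gives $1+K$.

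For (b), take the same limits with $s=(\kappa+1)/2$, where $\nu h(s)=1$.

For (c), take this $s$ and fix $\epsilon$ so small that $\nu h_->1$. Then use $|a|^2\ge\mathbb V(\psi)/\kappa$ in (10). ∎

**Proof of Corollary 3.3.** For $t\in[0,1]$, define a vector $b_t(R)$ supported on $R$ by
$$b_t[j]=\frac{R_j}{p}\sum_{S\not\ni j}t^{|S|}z_Sw_S[j],\tag{11}$$
with $0^0=1$. Since $R_j/p=1-z_j$, the recursion (6) gives
$$b_t=a+\sum_{S\ne\emptyset}z_S\big(t^{|S|}w_S-t^{|S|-1}v_S\big).\tag{12}$$
In particular, $\phi=b_1^TX$.

For any centered $g(X)$ we have $\mathbb E[\phi A_Rg]=\mathbb E[\phi g]=\mathbb E[\psi g]$. Thus
$$\mathbb E(\phi-A_Rg)^2=V-2\mathbb E[\psi g]+\mathbb E[g\mathscr Mg]\ge V-V_{\rm MCAR}.$$
Take $g=\psi/p$. The coefficient vector of $A_Rg$ is $(a[R]+B_{R^c}^Ta[R^c])/p$, where the second term is zero if $R=[M]$. By (8), (11) and Lemma A.2,
$$\mathbb E\Big|b_1-\frac{a[R]}p\Big|^2=\frac1p\sum_{k\ge1}\nu^kW_k\le\frac{\gamma|a|^2}{p(1-\gamma)},\qquad \mathbb E\Big|\frac{B_{R^c}^Ta[R^c]}p\Big|^2\le\frac{\gamma|a|^2}{p}.$$
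The claim follows from $|x-y|^2\le2|x|^2+2|y|^2$ and $I\preceq\Sigma\preceq\kappa I$. ∎

### A.4 Proof of Theorem 3.4

We bound one operator and then take tensor powers. The bound is an inf-sup argument in the manner of Babuška (1971), using the angle estimate behind Wielandt's inequality (Horn and Johnson, 2012).

Let $H$ be the space of coefficient vectors with inner product $x^T\Sigma y$. Let $\Pi_r$ be the orthogonal projection in $H$ onto vectors supported on $r$.

On $G=L^2(R)$, let $E_j$ average over $R_j$, and put $T_j=(R_j/p)E_j$. The $T_j$ are commuting idempotents. The operators
$$T^r=\prod_{j\in r}T_j\prod_{j\notin r}(I-T_j)$$
therefore sum to $I$ and satisfy $T^rT^{r'}=\mathbb I(r=r')T^r$. Also $T^r1=\omega_r$. Define $\mathbf P=\sum_r\Pi_r\otimes T^r$ on $H\otimes G$, whose inner product is $\langle x,y\rangle=\mathbb E[x^T\Sigma y]$.

**Step 1: $\|\mathbf P\|\le\Lambda$.** Let $b=\mathbf Pu\neq0$. Only terms with $j\in r$ contribute to $b[j]$, so $T_jb[j]=b[j]$. Only terms with $j\notin r$ contribute to $(\Sigma(u-b))[j]$, because $\Sigma(I-\Pi_r)x$ vanishes on $r$. Hence $T_j$ annihilates this block, and so does $E_j$.

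Define $y[j]=p^{-1/2}E_jb[j]$. This block does not depend on $R_j$, so $\langle y,u-b\rangle=0$. Since $b[j]=p^{-1/2}R_jy[j]$,
$$\mathbb E|b\pm y|^2=2(1\pm\sqrt p)\,\mathbb E|b|^2 .$$
It follows that
$$\xi:=\frac{\|b-y\|^2}{\|b+y\|^2}\le\kappa\,\frac{1-\sqrt p}{1+\sqrt p}<1,$$
where the last inequality is $p>p_c$. By polarization,
$$\|u\|\|y\|\ge\langle u,y\rangle=\langle b,y\rangle=\frac{1-\xi}{1+\xi}\cdot\frac{\|b\|^2+\|y\|^2}{2}\ge\Lambda^{-1}\|b\|\|y\|.$$
As $y\ne0$, this gives $\|b\|\le\Lambda\|u\|$.

**Step 2: tensor powers.** The Wiener chaos of order $\ell$ is isometric to the symmetric part of $H^{\otimes\ell}$, and $A_r$ acts there as $\Pi_r^{\otimes\ell}$ (Janson, 1997, Chapter 4). The RAY function of a component $\psi_\ell$ is thus
$$\Big(\sum_r\Pi_r^{\otimes\ell}\otimes T^r\Big)(\psi_\ell\otimes1).$$
Because $T^rT^{r'}=\mathbb I(r=r')T^r$, this operator is a product of $\ell$ copies of $\mathbf P$, each acting on $G$ and one factor $H$. Its norm is at most $\Lambda^\ell$. Different chaoses remain orthogonal and $\Lambda\ge1$, so summing over $\ell\le k$ proves the theorem. ∎

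### A.5 Proofs of Theorem 3.5 and Proposition 3.6

Expand $\mu(R)=\sum_Sz_S\mu_S$. Condition (5) says that $(\Omega\mu_S)[S]=0$, or equivalently
$$\mu_S[S]=B_S\,\mu_S[S^c]\qquad\text{for all }S\ne\emptyset.\tag{13}$$

**Upper bounds.** With $b_t$ from (11), let
$$\hat\theta_t=\frac1N\sum_{i=1}^Nb_t(R^{(i)})^TX^{(i)}.$$
This uses only observed values, and $\hat\theta_1$ is the RAY estimator.

Equations (6) and (13) give $w_S^T\mu_S=v_S^T\mu_S$ for $S\ne\emptyset$. By (12), the bias is
$$\mathbb E[b_t^T\mu]-a^T\mu_\emptyset=-(1-t)\sum_{S\neq\emptyset}t^{|S|-1}\nu^{|S|}v_S^T\mu_S .$$
Suppose $t^2\gamma<1$. By Cauchy–Schwarz, (7), (8) and $\mathbb E|\mu|^2\le1$, the squared bias is at most $\nu(1-t)^2/(1-t^2\gamma)$. Also
$$\mathbb E(b_t^TX)^2\le(\kappa+1)\,\mathbb E|b_t|^2=\frac{\kappa+1}p\sum_kt^{2k}\nu^kW_k\le\frac{\kappa+1}{p(1-t^2\gamma)} .$$
Therefore
$$\mathbb E(\hat\theta_t-\theta)^2\le\frac{\nu(1-t)^2+(\kappa+1)/(pN)}{1-t^2\gamma}.$$
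Take $t=1$ if $\gamma<1$, and $t=1-N^{-1/2}$ if $\gamma=1$. If $\gamma>1$, the estimator $0$ has risk at most one.

**Two-point reduction.** Define the observed size of a shift by $O(\mu)=\mathbb E|\mu(R)[R]|^2$. Since $\Sigma_{rr}\succeq I$, the observed-data law under $\mu$ has Kullback–Leibler divergence at most $O(\mu)/2$ from the law under $0$.

If $O(\mu)\le1/N$, Pinsker's inequality bounds the total variation between the two samples by $1/2$. Le Cam's method (Tsybakov, 2009, Chapter 2) then shows that every estimator has risk at least
$$(a^T\mathbb E\mu)^2/16\tag{14}$$
under one of the two laws. The choice $\mu\equiv a/\sqrt N$ gives the lower bound for $p>p_c$.

The other two cases need a shift that is nearly invisible.

**Lemma A.4.** *Suppose $B_SB_S^T\succeq h_-I$ for $1\le|S|\le L$, where $h_->0$, and put $\gamma_-=\nu h_-$. Let $u_0=1$, $u_1,\dots,u_L\in[0,1]$ and $u_{L+1}=0$. For each unit vector $a$ there is an admissible $\mu$ with*
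$$\mathbb E\mu=a,\qquad \mathbb E|\mu|^2\le\frac1q\sum_{k=0}^L\gamma_-^{-k},\qquad O(\mu)\le\sum_{k=0}^L(u_k-u_{k+1})^2\gamma_-^{-k}.$$

*Proof.* Put $e_\emptyset=a$. For $1\le|S|\le L$, define recursively
$$e_S[j]=\nu^{-1}e_{S\setminus j}[j]\quad(j\in S),\qquad e_S[S^c]=B_S^T(B_SB_S^T)^{-1}e_S[S].$$
Set $\mu=\sum_{|S|\le L}u_{|S|}z_Se_S$. It has mean $a$ and satisfies (13).

Let $m_k=\nu^k\sum_{|S|=k}|e_S[S^c]|^2$, so that $m_0=1$. The first recursion gives
$$\nu^k\sum_{|S|=k}|e_S[S]|^2=m_{k-1}/\nu.$$
The second gives $|e_S[S^c]|^2\le|e_S[S]|^2/h_-$. Hence $m_k\le\gamma_-^{-k}$, and
$$\mathbb E|\mu|^2\le(1+\nu^{-1})\sum_{k\le L}m_k=q^{-1}\sum_{k\le L}m_k.$$

When $R_j=1$ we have $z_j=-\nu$. Pairing $S$ with $S\cup j$ then gives
$$\mu[j]=\sum_{S\not\ni j,\ |S|\le L}(u_{|S|}-u_{|S|+1})\,z_Se_S[j].$$
By orthogonality, $O(\mu)=p\sum_{k\le L}(u_k-u_{k+1})^2m_k$. ∎

The next lemma converts a mean-square bound on $\mu$ into a bound for every pattern.

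**Lemma A.5.** *Let $\Sigma\in\mathscr S_\kappa$ and $|a|=1$. If $\mu$ is admissible, $\mathbb E|\mu|^2\le1/(4\kappa^2)$ and $O(\mu)<1/N$, then $\mathfrak R_N(p,\kappa)\ge(a^T\mathbb E\mu)^2/16$.*

*Proof.* Take $m$ copies of the modalities, with block-diagonal covariance $\Sigma'\in\mathscr S_\kappa$. Put
$$a'=m^{-1/2}(a,\dots,a),\qquad \mu'=m^{-1/2}(\mu(R^1),\dots,\mu(R^m)),$$
where $R^i$ is the pattern in copy $i$. Then $\mu'$ is admissible, and both the target and $O$ are unchanged.

Let $\zeta=\Sigma'^{-1}\mu'$, and call a pattern $r$ *bad* if $|\zeta(r)|>1/\kappa$. The variable $|\zeta|^2$ is an average of $m$ independent copies of a bounded variable with mean at most $1/(4\kappa^2)$. Hence $\mathbb E[|\zeta|^2\mathbb I(R\text{ bad})]\to0$ as $m\to\infty$.

Define $\tilde\zeta(r)[j]=\zeta(r)[j]$ if neither $r\cup j$ nor $r\setminus j$ is bad, and $\tilde\zeta(r)[j]=0$ otherwise. This block does not depend on $r_j$. Moreover, $\tilde\zeta(r)=0$ for bad $r$, and $|\tilde\zeta(r)|\le1/\kappa$ for all other $r$. Thus $\tilde\mu=\Sigma'\tilde\zeta$ is admissible and $\max_r|\tilde\mu(r)|\le1$.

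Because $\zeta[j]$ does not depend on $R_j$,
$$\mathbb E|\zeta-\tilde\zeta|^2\le\sum_j\mathbb E\Big[|\zeta[j]|^2\{\mathbb I(R\cup j\text{ bad})+\mathbb I(R\setminus j\text{ bad})\}\Big]\le\frac{\mathbb E[|\zeta|^2\mathbb I(R\text{ bad})]}{\min(p,q)}\to0.$$
So $O(\tilde\mu)\to O(\mu)$ and $a'^T\mathbb E\tilde\mu\to a^T\mathbb E\mu$. Apply (14) and let $m\to\infty$. ∎

**The case $p<p_c$.** Use Lemma A.3 with $s=(\kappa+1)/2$ and with $\epsilon$ so small that $\gamma_->1$. Apply Lemma A.4 with $L=\lfloor\delta M\rfloor$ and $u_0=\dots=u_L=1$. Multiply the resulting shift by
$$c'=\Big\{\frac{q(\gamma_--1)}{4\kappa^2\gamma_-}\Big\}^{1/2}.$$
Then $\mathbb E\mu=c'a$, $\mathbb E|\mu|^2\le1/(4\kappa^2)$ and $O(\mu)\le\gamma_-^{-L}$. This proves Proposition 3.6. For any $N$ we have $O(\mu)<1/N$ once $M$ is large, so Lemma A.5 gives $\mathfrak R_N\ge c'^2/16$.

**The case $p=p_c$.** Put $L=\lceil\sqrt N\rceil$. Use Lemma A.3 with the same $s$, with $\epsilon$ so small that $\gamma_-^{-L}\le2$, and with $M$ so large that $\delta M\ge L$.

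Lemma A.4 with $u_k=1-k/(L+1)$ gives $\mathbb E|\mu|^2\le2(L+1)/q$ and $O(\mu)\le2/(L+1)$. Multiply this shift by $\{q/(8\kappa^2(L+1))\}^{1/2}$. Then $\mathbb E|\mu|^2\le1/(4\kappa^2)$ and $O(\mu)\le1/(4N)$. Lemma A.5 yields
$$\mathfrak R_N\ge\frac{q}{128\kappa^2(L+1)}\ge\frac{q}{384\kappa^2\sqrt N}.\qquad∎$$

### A.6 Proof of Theorem 4.1

**(a)** Vector inequalities here are entrywise. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse (Berman and Plemmons, 1994, Chapter 6). Hence $C_S$ and $B_S$ have nonnegative entries, and (6) gives $v_S,w_S\ge0$.

The vector $\Sigma(v_S-w_S)=-\mathrm{Cov}(X,D_S)$ equals $C_Sv_S$ on $S$ and zero elsewhere. It is therefore nonnegative as well. By (6), we may put
$$U_k=\sum_{|S|=k}w_S=\sum_{|S|=k+1}v_S,\qquad U_0=a,\quad U_M=0.$$
For $|S|=k\ge1$ we have $0\le v_S\le U_{k-1}+U_k$. Thus
$$\sum_{|S|=k}\mathbb ED_S^2=\sum_{|S|=k}v_S^T\Sigma(v_S-w_S)\le(U_{k-1}+U_k)^T\Sigma(U_{k-1}-U_k).$$
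The right side is $U_{k-1}^T\Sigma U_{k-1}-U_k^T\Sigma U_k$. Summing over $k$ gives $\sum_{S\ne\emptyset}\mathbb ED_S^2\le\mathbb V(\psi)$. If $p\ge1/2$ then $\nu\le1$, and (3) yields $V\le(1+\nu)\mathbb V(\psi)=\mathbb V(\psi)/p$.

**The exchangeable model.** Put $\eta=(1-\rho)/\rho$. For $|S|=k$, every entry of $B_S$ is $1/(M-k+\eta)$, and
$$C_S=(1-\rho)\Big\{I+\frac{\mathbf 1\mathbf 1^T}{M-k+\eta}\Big\}.$$
We have $v_{\{1\}}=1$. By induction in (6), $v_S=w_S=0$ for nonempty $S\not\ni1$. If $1\in S$ and $|S|=k+1\ge2$, then $v_S[1]=0$ and the other $k$ entries of $v_S$ equal $t_k/k$, where
$$t_k=\prod_{i=1}^k\frac{i}{M-i+\eta}.$$

**(b)** Here $\eta>0$, and
$$t_{M-1}=\prod_{i=1}^{M-1}(1+\eta/i)^{-1}\ge\exp\Big(-\eta\sum_{i<M}\frac1i\Big)\ge(3M)^{-\eta}.$$
Since $C_{[M]}=\Sigma\succeq\rho\mathbf 1\mathbf 1^T$, the term $S=[M]$ in (3) is at least $\nu^M\rho\,t_{M-1}^2$. This proves the claim when $\nu\ge1$.

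When $\nu<1$, the claimed lower bound is below $1$, whereas $V\ge\mathbb ED_\emptyset^2=1$.

**(c)** Here $\eta=-M-1$, so $|t_k|=1/(k+1)$. For $1\in S$ and $|S|=k+1\ge2$,
$$\mathbb ED_S^2=\frac{1-\rho}{(k+1)^2}\Big(\frac1k-\frac1{k+2}\Big)\ge M^{-4}.$$
Also $\mathbb ED_{\{1\}}^2=(1-\rho)/2\ge M^{-4}$. Summing (3) over $S\ni1$ gives
$$V\ge M^{-4}\nu(1+\nu)^{M-1}=qM^{-4}p^{-M}.\qquad∎$$
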